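# Split Rank and Multi-Branch Closures in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, any fixed number of elementary closures of a rational polyhedron can be computed in polynomial time, and the split closure can be separated in polynomial time. We show that a second disjunction destroys this tractability, whether it is used after the first or together with it. For every fixed $t\ge2$ and every fixed dimension $n\ge t+6$, it is NP-complete to decide whether a rational polytope has split rank at most $t$, and NP-hard to decide whether its $t$-th split closure is empty. For every fixed $t\ge2$ and $n\ge t+2$, membership in the $t$-branch split closure is coNP-hard. In particular, separating cross cuts is NP-hard in dimension four. On the other hand, in fixed dimension one can optimize in polynomial time over any fixed composition of elementary closures with at most one split closure.

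## 1 Introduction

An integer program asks for the maximum of a linear function over the integral points of a polyhedron

$$P=\{x\in\mathbb R^n\mid Ax\le b\},\qquad A\in\mathbb Z^{m\times n},\ b\in\mathbb Z^m .$$

For fixed $n$ it can be solved in polynomial time (Lenstra 1983), and the integer hull $P_I$ can be computed in polynomial time as well (Cook, Hartmann, Kannan & McDiarmid 1992). Cutting plane methods approach $P_I$ through a sequence of *closures*. One would like to know whether these relaxations are as tractable as $P_I$.

Bockmayr & Eisenbrand (1999) took up this question with a polynomial cutting plane algorithm in mind. They proved that the *elementary closure*, which imposes all Gomory-Chvátal cuts, can be computed in polynomial time in fixed dimension. Their output is again an inequality system, so the construction can be repeated. For fixed $n$ and $t$ one can therefore compute the $t$-th elementary closure and decide whether it equals $P_I$. However, exponentially many rounds may be needed to reach $P_I$, even in the plane (Chvátal 1973).

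The *split cuts* of Cook, Kannan & Schrijver (1990) do not have this defect. In the plane, two rounds suffice and the split closure has polynomial size (Basu, Conforti, Di Summa & Jiang 2021). Bhardwaj & Narayanan (2026a, 2026b) proved that polynomially many rounds always suffice, and that the split closure can be separated in polynomial time in fixed dimension. Their separation algorithm cannot simply be iterated. It needs an inequality system as input, and they show that the split closure of a tetrahedron can have exponentially many facets. The complexity of the second round is thus left undecided.

Disjunctions can also be used simultaneously. This leads to the *$t$-branch split cuts* of Li & Richard (2008), which for $t=2$ are the *cross cuts* of Dash, Dey & Günlük (2012), and to the *lattice closures* of Dash, Günlük & Morán (2020). In varying dimension, a single disjunction already gives NP-hard problems (Eisenbrand 1999, Caprara & Letchford 2003, Lee 2019). To our knowledge, none of these closures was known to be hard in fixed dimension.

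We show that the boundary lies between one disjunction and two. Let $t\ge2$ be fixed. Membership in the $t$-branch split closure is coNP-hard in dimension $t+2$ (Theorem 5). Deciding whether the split rank is at most $t$ is NP-complete in dimension $t+6$ (Theorem 11). In particular, computing the split rank is NP-hard in dimension eight. Both results hold for a fixed number of inequalities, with coefficients written in binary. In contrast, one split round combined with any fixed number of elementary rounds remains polynomial in fixed dimension (Theorem 12).

Our reductions start from the quadratic congruences of Manders & Adleman (1978). They use an integer variable that is very close to zero in the region of interest, so that exponentially many nearly parallel splits become relevant. This device, and the observation that it produces cuts quadratic in an integer parameter, appear in the tetrahedra of Bhardwaj & Narayanan (2026a). We let two such families interact, so that a given point is cut off exactly when their parameters solve the congruence.

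## 2 Notation and definitions

All variables are integer variables. We write $\pi x$ for the scalar product and $e_i$ for the unit vectors. For a convex set $X\subseteq\mathbb R^n$ and integral vectors $\pi,\pi^1,\dots,\pi^t$, let

$$X[\pi^1,\dots,\pi^t]=\operatorname{conv}\{x\in X\mid \pi^1x,\dots,\pi^tx\in\mathbb Z\},\qquad X\langle\pi\rangle=\operatorname{conv}\{x\in X\mid \pi x\in\tfrac12+\mathbb Z\}.$$

If $x$ lies on a segment in $X$ on which $\pi$ takes the values $\lfloor\pi x\rfloor$ and $\lceil\pi x\rceil$, then $x\in X[\pi]$. In particular,

$$x\pm d\in X\ \text{ and }\ |\pi d|\ge1-\operatorname{dist}(\pi x,\mathbb Z)\quad\Longrightarrow\quad x\in X[\pi].\tag{1}$$

If $x\pm d\in X$ and $|\pi d|\ge1$, we call $d$ a *long direction*. In this case $x$ lies in both $X[\pi]$ and $X\langle\pi\rangle$.

A *split disjunction* has the form "$\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$" with $(\pi,\pi_0)$ integral. A choice of $t$ split disjunctions defines $2^t$ pieces of $P$, and an inequality valid on all pieces is a *$t$-branch split cut*. These cuts define the *$t$-branch split closure* $B_t(P)$. The *lattice closure* $L_t(P)$ is the intersection of all sets $P[\pi^1,\dots,\pi^t]$. Clearly $L_t(P)\subseteq B_t(P)$.

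The *split closure* is $S(P)=B_1(P)$, and its iterates are denoted by $S^t(P)$. For a polytope, $S(P)=L_1(P)$ by the remark on segments above. The *split rank* is the least $t$ with $S^t(P)=P_I$.

**Proposition 1.** *Let $A$ and $b$ be integral. Then $S(P)$ is defined by $Ax\le b$ and the inequalities*

$$\sum_i\max\Big\{\frac{u_i}{f},\frac{-u_i}{1-f}\Big\}(b_i-a_ix)\ge1,$$

*where $u\in(-1,1)^m$ is supported on linearly independent rows $a_i$ of $A$, the vector $u^TA$ is integral, and $f=ub-\lfloor ub\rfloor>0$.*

*Proof.* Without the bound on $u$, this is the description of $S(P)$ by intersection cuts due to Andersen, Cornuéjols & Li (2005). Subtract from each $u_i$ its integer part, rounded towards zero. This preserves $f$ and the integrality of $u^TA$, and it increases no coefficient. $\square$

Here the entries of $u^TA$ are at most $n\max|a_{ij}|$ in absolute value, and they determine $u$ once its support is given. So $u$ and the cut have size polynomial in the largest size of a single inequality of $Ax\le b$.

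The following theorem is due to Manders & Adleman (1978).

**Theorem 2.** *Given integers $0\le r<q$ and $K\ge1$ in binary, it is NP-complete to decide whether $k^2\equiv r\pmod q$ for some $k\in\{0,\dots,K\}$.*

We fix such an instance and call it *solvable* if the answer is yes. Throughout, $N=c_0qK$, where the integer $c_0$ is a sufficiently large absolute constant. The constants in the O-notation do not depend on $c_0$.

## 3 The multi-branch split closures

We begin with cross cuts in $\mathbb R^4$. Put

$$T=N^4,\qquad h=N^2,\qquad \mu=N^{-3},\qquad \beta=4hq/T,\qquad \delta=4(K+1)^2/T^2 .$$

Note that $4N^{-2}\le\beta\le4/N$ and $\delta\le h/T^2$. The integer variables are $x_1,\dots,x_4$, but we write points and directions in the coordinates

$$(\tau,\sigma,v,u)=\big(x_1-\tfrac rqx_3-\tfrac12,\ x_2,\ Tx_3,\ x_4/T\big).$$

The vectors $e_i$ still refer to the variables $x_i$. Let $C$ be the polyhedron given by $u\ge0$ and

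$$u\ \ge\ g_\nu:=4\sigma-2+\beta\big(\nu\tau-\tfrac12\big)+\mu\,\big|v-1-\nu h(\sigma-1)\big|,\qquad \nu=\pm1 .$$

These are five linear inequalities. Our test point is $x^*=(0,\frac12,1,1-\delta)$.

For integers $k,\kappa$ put $\theta=\kappa/T$ and $\Delta=\kappa^2-qk-r$. Given $\nu$, define affine functions $s_1,s_2,\Pi$ by

$$x_1+kx_3=\tfrac{1+\nu}2+\nu s_1,\qquad x_2+\kappa x_3=1+s_2,\qquad \Pi=(1+\nu h\theta)v-1-\nu hs_2 .$$

Substituting $\nu\tau-\frac12=s_1-\nu(k+r/q)v/T$ and $\sigma=1+s_2-\theta v$ gives

$$g_\nu=2-4\theta+\beta s_1+4(1-\nu h\theta)s_2+\frac{4\nu h\Delta v}{T^2}+\mu|\Pi|-4\theta\Pi.\tag{2}$$

**Proposition 3.** *If the instance is solvable, then $x^*\notin B_2(C)$.*

*Proof.* Choose $0\le\kappa\le K$ and $k$ with $\Delta=0$. Take the two disjunctions that require $x_1+kx_3$ and $x_2+\kappa x_3$ to lie outside $(0,1)$. We claim that

$$u\ge(2-4\theta)(x_2+\kappa x_3)$$

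holds on all four pieces. If $x_2+\kappa x_3\le0$, this follows from $u\ge0$. Otherwise $s_2\ge0$, and $s_1\ge0$ for one choice of $\nu$. Since $\mu\ge4\theta$ and $h\theta\le1/N$, equation (2) gives $u\ge(2-4\theta)(1+s_2)$, as claimed. At $x^*$ the right-hand side equals $1-4\theta^2>1-\delta$. $\square$

**Proposition 4.** *If the instance is not solvable, then $x^*\in L_2(C)$.*

*Proof.* Call a point of $C$ *free* if $u\ge g_\nu+\frac14$ for both $\nu$. The free points form a convex set $F$, and $x\pm e_1\in C$ for all $x\in F$. At $x^*$ we have $u-g_\nu=1+\mathrm O(1/N)$, so $x^*$ and $x^*-e_4$ are free.

The points $(0,0,0,0)$ and $(0,1,0,2-\beta/2+\mu)$ lie in $C$. The vector $d^0=(0,0,T,\mu T)$ is a recession direction of $C$ and of $F$. Choose one of the two points with probability $\frac12$ each, and add $d^0$ with probability $1/T$. Every outcome has $x_2,x_3\in\{0,1\}$, and the mean is $(0,\frac12,1,1-\beta/4+3\mu/2)$. Since $u$ can be increased freely,

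$$x^*,\ x^*-e_4\in C[e_2,e_3].\tag{3}$$

Now let $\pi^1,\pi^2\in\mathbb Z^4$. Unimodular operations on this pair do not change $C[\pi^1,\pi^2]$, so we may assume $\pi^1_4=0$.

Suppose $\pi^2_4\ne0$. We have $x^*-e_4\in C[\pi^1]$, by (3) if $\pi^1_1=0$ and by the long direction $e_1$ otherwise. So $x^*$ is a convex combination of points $p+e_4$ with $p\in C$ and $\pi^1p\in\mathbb Z$. At each of them, $e_4$ is a long direction for $\pi^2$ along which $\pi^1$ is constant. Hence $x^*\in C[\pi^1,\pi^2]$.

From now on let $\pi^1_4=\pi^2_4=0$. We may assume $\pi^1x=jx_2+\kappa x_3$ with $j\ge0$. By (3) we may also assume $i:=\pi^2_1>0$. At a free point, $e_1$ is then a long direction for $\pi^2$ along which $\pi^1$ is constant. So we are done whenever $x^*\in F[\pi^1]$. We have $\pi^1x^*=j/2+\theta$, and suitable segments in $F$ exist in the following cases.

- If $|\kappa|\ge2N$, use the long direction $(0,0,N^3/2,0)$. In all other cases $|\theta|\le2N^{-3}$.
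- If $j=0$, use the segment from $x^*-d^0/T$ to $x^*+d^0$. It meets $x_3=0$ and $x_3=1$.
- If $j\ge2$ is even, use the segment from $x^*-d/10$ to $x^*+d$. Here $d=(0,1,0,4)$ for $\theta\ge0$, and $d=(0,-1,0,0)$ for $\theta<0$.
- If $j\ge3$ is odd, apply (1) with $d=(0,\frac15,0,\frac25)$.

There remains $j=1$ with $|\kappa|<2N$. After subtracting a multiple of $\pi^1$, we have $\pi^2x=ix_1+kx_3$. Put $\lambda=\pi^1x^*=\frac12+\theta$. It suffices to find $p\in C$ with $\tau,v=\mathrm O(1)$ and

$$\pi^1p=1,\qquad \pi^2p\in\mathbb Z,\qquad \lambda\,u(p)\le1-\delta.\tag{4}$$

Indeed, the point $\bar p=(x^*-\lambda p)/(1-\lambda)$ then has $\pi^1\bar p=0$, $u\ge0$ and $g_\nu=-2+\mathrm O(1/N)$. It is free, so it lies in $C[\pi^1,\pi^2]$, and so does $x^*$.

Suppose that $i\ge2$ or $|k+r/q|\ge T/4$. Then the first two conditions in (4) can be met with $|\tau|\le\frac14$ and $1\le v\le5$. For $i\ge2$ take $v=1$ and choose $x_1$. For $i=1$ note that $(k+r/q)v/T$ covers an interval of length at least one. With $u=\max_\nu g_\nu\le2-\beta/4+\mathrm O(N^{-3})$, the third condition holds as well.

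Otherwise $i=1$ and $|k+r/q|<T/4$. Choose $\nu$ with $\nu\Delta\le0$, and define $p$ by $s_1=s_2=\Pi=0$ and $u=g_\nu$. Then $v=1+\mathrm O(1/N)$, $u=2+\mathrm O(1/N)$ and $\nu\tau\ge\frac15$. Moreover,

$$g_{-\nu}-g_\nu=-2\beta\nu\tau+2\mu h|\theta|v<0,$$

so $p\in C$. By (2),

$$\lambda\,u(p)\le1-\frac{4\kappa^2+h|\Delta|}{T^2}.$$

The instance is not solvable, so $\Delta\ne0$ or $|\kappa|\ge K+1$. In both cases the right-hand side is at most $1-\delta$. $\square$

**Theorem 5.** *Fix $t\ge2$ and $n\ge t+2$. Given a rational polyhedron $P\subseteq\mathbb R^n$ and a rational point $x$, it is NP-hard to distinguish $x\notin B_t(P)$ from $x\in L_t(P)$, even for a fixed number of inequalities. Thus membership in either closure is coNP-hard.*

*Proof.* We may assume $n=t+2$, since further variables can be fixed to zero. Write $C=\{x\mid Ax\le b\}$. For $z\in[0,1]^{t-2}$ let $f(z)=\sum_i\min\{z_i,1-z_i\}$. Choose $\Omega$ of polynomial size such that $Ax\le b+\frac\Omega2\mathbf 1$ on $x^*+[-1,1]^4$. Put

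$$P=\{(x,z)\mid z\in[0,1]^{t-2},\ Ax\le b+\Omega f(z)\mathbf 1\},$$

and take the test point $(x^*,\frac12\mathbf 1)$. If the instance is solvable, this point is cut off by the two disjunctions of Proposition 3 together with the $t-2$ disjunctions "$z_i\le0$ or $z_i\ge1$".

Suppose that the instance is not solvable. Let $W$ be a lattice generated by $t$ integral vectors $(\pi,\zeta)$, and let $W_0$ be the sublattice where $\pi=0$. If $W_0$ has rank $t-2$, then the vectors $\pi$ that occur in $W$ form a lattice of rank at most two. We apply Proposition 4 in $C\times\{z\}$ for each $z\in\{0,1\}^{t-2}$ and average.

Otherwise there is a vector $d$ with $\|d\|_\infty=\frac12$ and $\zeta d=0$ for all $(0,\zeta)\in W_0$. Adding $d$ to a suitable vertex of the cube gives a point $z'$ of the cube with $f(z')\ge\frac12$, at which all these $\zeta$ are integral. Extend a basis of $W_0$ to a basis of $W$. The $\pi$-parts of the new basis vectors are linearly independent. So there is an $x^0$ such that all vectors of $W$ are integral on $(x^0+\mathbb Z^4)\times\{z'\}$. The point $(x^*,z')$ is a convex combination of points of this set with $\|x-x^*\|_\infty\le1$, and these lie in $P$. The same holds for $\mathbf 1-z'$, and averaging finishes the proof. $\square$

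For $n\le t$ we have $L_t(P)=P_I$. So for the lattice closure only the dimension $t+1$ remains undecided.

## 4 Two rounds of split cuts for a truncated cone

A cross cut need not have split rank two, so successive rounds require another construction. The symbols of Section 3 receive new meanings. Put

$$\varepsilon=N^{-2},\quad H=N^6,\quad h=\frac1{qH},\quad \Lambda=qN^{12},\quad T=qN^{20},\quad \delta=\frac1{N^4T},$$

$$\varphi_k=\frac{Hk}{1-hk}-\frac rq,\qquad \omega_k=\frac12+\varepsilon k,\qquad \lambda(\kappa)=\frac12+\frac\kappa T .$$

The numbers $\varphi_0,\dots,\varphi_K$ increase in steps of at least $H$. They satisfy $|\varphi_k|\le2N^7$ and $\varphi_K-\varphi_0\le2N^7$. Expanding the fraction gives

$$\varphi_k=Hk+\frac{k^2-r}{q}+\psi_k,\qquad \psi_0=0,\quad 0\le\psi_k\le2N^{-3}.$$

Hence, if the instance is solvable, some integer in $[\varphi_0,\varphi_K]$ is within $2N^{-3}$ of some $\varphi_k$. If it is not solvable, every integer has distance at least $1/(2N)$ from every $\varphi_k$.

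### 4.1 The cuts

We use six integer variables $y=(\tau_0,\tau_1,N^{30}\alpha_0,N^{30}\alpha_1,\sigma_0,\sigma_1)$. Write $\tau(k)=\tau_0+k\tau_1$, and define $\alpha(\kappa)$ and $\sigma(\kappa)$ likewise. Let $u$ be the affine function of $\tau_1$ determined by

$$\tau_1=\Lambda\Big(h\big(1-\tfrac u2\big)+\frac{H+rh/q}{T}\,u\Big).\tag{5}$$

Then $u=0$ exactly when $\tau_1=N^6$, and a unit increase of $\tau_1$ decreases $u$ by $(2+\mathrm O(1/N))N^{-6}$. Put

$$F_k=1-\alpha(\varphi_k)-\omega_k\big(1-\lambda(\varphi_k)u\big),\qquad c(k)=\Lambda(1-hk)F_k .$$

The expression $(1-hk)\varphi_k$ is affine in $k$. By (5), $\Lambda(1-hk)(1-\lambda(\varphi_k)u)$ is affine in $k$ with slope $-\tau_1$. So $c(k)$ is a polynomial in $k$ of degree at most two, with quadratic coefficient $\varepsilon\tau_1$. It follows that

$$a(k)=c(k)+\omega_k(1-\tau(k)),\qquad b(k)=c(k)+(1-\omega_k)\tau(k)\tag{6}$$

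are affine in $k$. They satisfy $\tau(k)=\omega_k+b(k)-a(k)$.

We call $a(0),a(K),b(0),b(K)$ the *slacks*. They determine $\tau$, and then $\alpha(\varphi_0)$ and $\alpha(\varphi_K)$. So they are affine coordinates on the space of $(\tau,\alpha)$. Define

$$G=\{y\mid a(0),a(K),b(0),b(K),u\ge0\},\qquad D=\{y\mid \sigma(\varphi_0)\le\alpha(\varphi_0),\ \sigma(\varphi_K)\le\alpha(\varphi_K)\}.$$

The test point $y^*$ is given by $\tau_0=\frac12$, $u=1-\delta$, $(\alpha_0,\alpha_1)=(\frac58,\frac1T)$ and $(\sigma_0,\sigma_1)=(\frac12,\frac1T)$. At $y^*$ we have $\sigma(\kappa)=\lambda(\kappa)$, and $F_k=\frac18+\mathrm O(1/N)$ for $0\le k\le K$.

Let $\kappa=(1-\theta)\varphi_k+\theta\varphi_{k+1}$ with $k\in\{0,\dots,K-1\}$ and $0\le\theta\le1$. Put $\omega=\omega_{k+\theta}$ and $\Gamma=\theta(1-\theta)\varepsilon(\varphi_{k+1}-\varphi_k)/T$. Then

$$(1-\theta)F_k+\theta F_{k+1}=1-\alpha(\kappa)-\omega+(\omega\lambda(\kappa)+\Gamma)u.\tag{7}$$

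If $\Delta$ is the distance from $\kappa$ to the nearer of $\varphi_k$ and $\varphi_{k+1}$, then

$$\frac{\varepsilon\Delta}{2T}\le\Gamma\le\frac{\varepsilon\Delta}{T}.\tag{8}$$

**Proposition 6.** *The inequalities $F_k\ge0$, $k=0,\dots,K$, are split cuts for $G$. If the instance is solvable, then $y^*$ violates a split cut for $Q=\{y\in G\cap D\mid F_0,\dots,F_K\ge0\}$.*

*Proof.* Both steps are mixed-integer rounding (Nemhauser & Wolsey 1990). On $G$ we have $a(k),b(k)\ge0$ for $0\le k\le K$. By (6), $c(k)\ge a(k)$ if $\tau(k)\ge1$, and $c(k)\ge b(k)$ if $\tau(k)\le0$. This proves the first claim.

For the second, take an integer $\kappa\in[\varphi_0,\varphi_K]$ with $\Delta\le2N^{-3}$. Then $\Gamma\le2\delta/N$ by (8). On $Q$, equation (7) gives $\sigma(\kappa)\le\alpha(\kappa)\le1-\omega+(\omega\lambda(\kappa)+\Gamma)u$. Therefore

$$\omega\,\sigma(\kappa)\le(\omega\lambda(\kappa)+\Gamma)u$$

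holds if $\sigma(\kappa)\ge1$. It also holds if $\sigma(\kappa)\le0$, because $u\ge0$. At $y^*$, the right-hand side minus the left-hand side is at most $\Gamma-\delta\omega\lambda(\kappa)<0$. $\square$

### 4.2 Points that survive

We now have to control all other splits. Section 5 adds variables with value $\frac12$, so we also need to control splits that are shifted by $\frac12$. Say that a pair $(X,X')$ of convex sets *protects* $y$ if, for every $\pi\in\mathbb Z^6$, we have $y\in X[\pi]$ and at least one of the following holds:

(a) $\pi y\in\mathbb Z$;

(b) $y\in X\langle\pi\rangle$;

(c) there is a $d$ with $y\pm d\in X'$ and $\pi d\ge\operatorname{dist}(\pi y,\mathbb Z)+1/T$.

A long direction in $X$ settles both requirements for a given $\pi$.

We use two kinds of points.

- A point is *near* if $\tau_0=\frac12$, $0<\tau_1\le3N^{-2}$, $c(k)\ge0$ for $k=0,\dots,K$, and $c(0),c(K)\le30/N$. Its slacks are $\frac14+\mathrm O(1/N)$.
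- A point is *deep* if $|\tau_0|\le2$, $u\in\{0\}\cup[\frac12,10]$ and $F_0,F_K\ge\frac1{100}$. Here $\tau(0),\tau(K)=\mathrm O(N^7)$, so its slacks are at least $\Lambda/200$.

Let $W(s)=\{y\mid\|y-y^*\|_\infty\le s\}$ and $\rho=N^{31}$. Put

$$G^\circ=G\cap W(T\rho),\qquad R=\operatorname{conv}\{y\in D\cap W(\rho)\mid y\text{ is near or deep}\}.$$

Let $R'\subseteq R$ be the segment obtained from $y^*$ by changing $\sigma_1$ by at most $N/T$.

A point whose slacks lie in $[0,K+1]$ has $|\tau_1|\le5$, $\tau_0=\mathrm O(K)$, $u=2+\mathrm O(N^{-6})$ and $\alpha_0,\alpha_1=\mathrm O(1)$. So it lies in $G$, and its first four coordinates respect the bounds of $W(\rho)$. We use this below without further mention.

**Proposition 7.** *The pair $(G^\circ,G^\circ)$ protects every near or deep point $y\in W(\rho)$.*

*Proof.* A unit step in one of the last four variables changes the slacks by $\mathrm O(N^{-10})$ and does not change $u$. It is a long direction if $\pi$ involves that variable. So let $\pi y=j\tau_0+\kappa\tau_1$, where $\pi\ne0$ and, by symmetry, $j\ge0$.

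A unit step in $\tau_0$ or $\tau_1$ changes the slacks by $\mathrm O(N^7)$. At a deep point this gives a long direction, unless $j=0$ and $u=0$. In that case $\pi y=\kappa N^6$ is an integer.

Now let $y$ be near. Write $\pi y=\gamma_0\tau(0)+\gamma_1\tau(K)$, where $\gamma_1=\kappa/K$ and $\gamma_0=j-\gamma_1$. Put $\gamma=|\gamma_0|+|\gamma_1|\ge1/K$. Then $\pi y=j/2+\nu$, where $\nu=\kappa\tau_1$ satisfies $|\nu|\le3\gamma/N$. Let $d$ change each slack by its own value, with the sign that increases $\pi$. Then $y\pm d\in G^\circ$ and

$$\pi d-|\nu|=\gamma\big(\tfrac12+\mathrm O(1/N)\big).\tag{9}$$

For $\gamma\ge3$ this is a long direction. So assume $\gamma<3$, which gives $|\nu|\le9/N$.

Let $d'$ raise $b(0)$ and $b(K)$ by one if $\nu\ge0$, and raise $a(0)$ and $a(K)$ by one otherwise. This changes $\tau_0$ by $\pm1$ and fixes $\tau_1$. For $j\ge1$, the segment from $y-d'/5$ to $y+d'$ reaches the two elements of $j/2+\mathbb Z$ that enclose $\pi y$. This gives $y\in G^\circ[\pi]$ for even $j\ge2$, and (b) for odd $j$.

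For $j=0$, change only $b(K)$, by amounts between $-\frac15$ and $K$. This segment meets $\tau_1=0$ and $\tau_1=1$, so $y\in G^\circ[\pi]$. For every even $j$, condition (c) follows from (9). For odd $j$ and $\gamma\ge1.1$, we get $y\in G^\circ[\pi]$ from (9) and (1).

It remains to show $y\in G^\circ[\pi]$ for $j=1$ and $\gamma<1.1$. Put $g=\pi y=\frac12+\nu$. We have

$$\tau(\kappa)=\omega_\kappa+\gamma_0b(0)-\gamma_0a(0)+\gamma_1b(K)-\gamma_1a(K).$$

Let $E$ be the absolute value of the sum of the negative terms at $y$. We claim that $E\ge\omega_\kappa(1-g)$.

If $0\le\kappa\le K$, then $E=a(\kappa)$, and the claim follows from (6) and $c(\kappa)\ge0$. If $\kappa>K$, then $\gamma_0<0$ and $E=a(\kappa)+|\gamma_0|(a(0)+b(0))$. The polynomial $c$ is convex, so $c(\kappa)\ge\gamma_0c(0)+\gamma_1c(K)\ge-30|\gamma_0|/N$. The claim again follows from (6). The case $\kappa<0$ is symmetric.

Form $y^-$ from $y$ by dividing the slacks with negative coefficient by $1-g$ and setting those with positive coefficient to zero. Form $y^+$ by dividing the slacks with positive coefficient by $g$ and setting those with negative coefficient to zero. Then $y=(1-g)y^-+gy^+$ and $\pi y^-=\omega_\kappa-E/(1-g)\le0$. This forces $\pi y^+\ge1$, so $y\in G^\circ[\pi]$. $\square$

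**Proposition 8.** *If the instance is not solvable, then $(R,R')$ protects $y^*$.*

*Proof.* At $y^*$, both inequalities of $D$ have slack $\frac18$. A unit step in one of the first four variables leads to a deep point of $D$, and is a long direction if $\pi$ involves that variable. So let $\pi y=j\sigma_0+\kappa\sigma_1$ with $j\ge0$. If $|\kappa|\ge T/N$, then $R'$ provides a long direction. Otherwise $\pi y^*=j/2+\kappa/T$ is within $1/N$ of $j/2$.

The segments in the following list consist of deep points of $D$. Coordinates that are not mentioned stay fixed.

- For $\kappa\ge0$, let $d$ raise $\sigma_0$ and $\alpha_0$ by $1$, and $u$ by $4$. This changes $F_0$ and $F_K$ by $\mathrm O(1/N)$. For $\kappa<0$, let $d$ lower $\sigma_0$ by $1$. The segment from $y^*-d/10$ to $y^*+d$ gives $y^*\in R[\pi]$ for even $j\ge2$, and (b) for odd $j$.
- For $j=0$, let $d$ raise $\sigma_1$ by $1$ and lower $\sigma_0$ by $2N^7$. The segment from $y^*-d/T$ to $y^*+d$ meets $\sigma_1=0$ and $\sigma_1=1$, so $y^*\in R[\pi]$.
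- For even $j$, (a) holds if $\kappa=0$. Otherwise $R'$ gives (c), since $N|\kappa|/T\ge(|\kappa|+1)/T$.
- For odd $j\ge3$, let $d$ raise $\sigma_0$ by $\frac15$ and $\alpha_0$ by $\frac1{10}$. Then (1) gives $y^*\in R[\pi]$.

It remains to show $y^*\in R[\pi]$ for $\pi y=\sigma(\kappa)$.

Suppose that $p$ is a near point with $\sigma=\alpha$ and $u=(1-\delta)/\lambda$, where $\lambda=\frac12+\mathrm O(1/N)$. Its *opposite* $\bar p=(y^*-\lambda p)/(1-\lambda)$ has $\tau_0=\frac12$, $u=0$ and $F_0,F_K=\frac14+\mathrm O(1/N)$. It lies in $D\cap W(\rho)$, so $p,\bar p\in R$. We look for such a $p$ with $\pi p\ge1$ and $\pi\bar p\le0$.

For real $\xi\in[\varphi_k,\varphi_{k+1}]$, define the point $p_k(\xi)$ by

$$\tau_0=\tfrac12,\qquad u=(1-\delta)/\lambda(\xi),\qquad F_k=F_{k+1}=0,\qquad \sigma=\alpha .$$

Here $u=2+\mathrm O(N^7/T)$, so $\tau_1=(2+\mathrm O(1/N))N^{-2}$ by (5). Also $c(i)=\varepsilon\tau_1(i-k)(i-k-1)$ lies in $[0,3N^{-2}]$ for $i=0,\dots,K$. Thus $p_k(\xi)$ is near.

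If $\kappa\in[\varphi_k,\varphi_{k+1}]$ for some $k$, take $p=p_k(\kappa)$ and $\lambda=\lambda(\kappa)$. The instance is not solvable, so $\Delta\ge1/(2N)$, and (8) gives $\Gamma\ge N\delta/4$. By (7),

$$\pi p=1-\delta\omega+(1-\delta)\Gamma/\lambda>1 .$$

Since $\pi y^*=\lambda$, it follows that $\pi\bar p<0$.

If $\kappa\notin[\varphi_0,\varphi_K]$, let $\varphi_i$ be the nearer end of this interval. Put $\lambda=\lambda(\varphi_i)$ and $s=|\kappa-\varphi_i|/T\ge1/(2NT)$. Start from $p_0(\varphi_0)$ if $i=0$, and from $p_{K-1}(\varphi_K)$ if $i=K$. There $\alpha(\varphi_i)=1-\delta\omega_i$. Subtracting the two equations $F_k=F_{k+1}=0$ gives $T\alpha_1=1+\mathrm O(1/N)$.

Keep $\alpha(\varphi_i)$ fixed and keep $\sigma=\alpha$. Add $10/T$ to $\alpha_1$ if $i=K$, and subtract it if $i=0$. This increases each of $c(0),\dots,c(K)$ by an amount in $[0,20/N]$, so the resulting point $p$ is still near. It satisfies

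$$\pi p\ge1-\delta+8.5\,s\ge1+8s,\qquad \pi\bar p\le\frac{\lambda+s-\lambda(1+8s)}{1-\lambda}<0.\qquad\square$$

## 5 The split rank of rational polytopes

Section 4 suggests a schedule: apply one round to $G$, then add the constraints of $D$, apply a second round, and finally require $y=y^*$. We build one polytope that enforces this schedule during its last two rounds. The delay comes from the center of a cube, as in the rank lower bounds of Chvátal, Cook & Hartmann (1989) and Cornuéjols & Li (2002).

Fix $t\ge2$. For $z\in[0,1]^t$, let $f_m(z)$ be the sum of the $m$ smallest of the numbers $\min\{z_i,1-z_i\}$, with $f_0=0$. Each $f_m$ is a minimum of a constant number of affine functions. Let $P\subseteq\mathbb R^{t+6}$ consist of all $(y,z)$ with $z\in[0,1]^t$ such that

- $y$ violates each of the five inequalities of $G$ by at most $\Omega f_{t-2}(z)$,
- $y$ violates each of the two inequalities of $D$ by at most $\Omega f_{t-1}(z)$,
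- $\|y-y^*\|_\infty\le\Omega f_t(z)$.

Here $\Omega$ is chosen so that $\Omega/T$ bounds these violations, as well as $\|y-y^*\|_\infty$, on the box $W(T^{t-1}\rho)$. The polytope $P$ has a constant number of inequalities and can be constructed in polynomial time.

**Proposition 9.** *We have $S^{t+1}(P)=\emptyset$. If the instance is solvable, then $S^t(P)=\emptyset$.*

*Proof.* We use the sequential convexification of binary variables (see Balas, Ceria & Cornuéjols 1993). Since $z_m=0$ and $z_m=1$ define faces, induction on $m$ shows that

$$S^m(P)\subseteq\operatorname{conv}\{(y,z)\in P\mid z_1,\dots,z_m\in\{0,1\}\}.$$

The function $f_m$ vanishes at the points that generate this hull. Hence $y\in G$ on $S^{t-2}(P)$, $y\in D$ on $S^{t-1}(P)$, and $y=y^*$ on $S^t(P)$. As $\tau_0=\frac12$ at $y^*$, one more round leaves nothing.

By Proposition 6, $y\in Q$ on $S^{t-1}(P)$. If the instance is solvable, round $t$ therefore also cuts off $y^*$. $\square$

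**Proposition 10.** *If the instance is not solvable, then $(y^*,\frac12\mathbf 1)\in S^t(P)$.*

*Proof.* Define

$$R_t=\{y^*\},\qquad (R_{t-1},R'_{t-1})=(R,R'),\qquad R_{t-2}=R'_{t-2}=G^\circ,$$

and $R_\ell=R'_\ell=W(T^{t-1-\ell}\rho)$ for $0\le\ell\le t-3$. All these sets contain $y^*$, and $R'_\ell\subseteq R_\ell\subseteq R_0$. They have two further properties.

i. For $1\le\ell\le t$, the set $R_\ell$ is the convex hull of points protected by $(R_{\ell-1},R'_{\ell-1})$.

ii. For $1\le\ell\le t-1$ and $y\in R'_\ell$, all points $y\pm e_i$ lie in $R'_{\ell-1}$, and $y^*+\frac T2(y-y^*)\in R_{\ell-1}$.

For $\ell\le t-2$, both hold because $R_{\ell-1}$ is a larger box. Property i for $\ell=t-1$ and $\ell=t$ follows from Propositions 7 and 8. Property ii for $\ell=t-1$ holds because $y^*\pm e_i\in G$ and $G$ does not restrict $\sigma$.

Let $z\in\{0,\frac12,1\}^t$ have $\iota$ integral entries, and put $\ell=\iota+j$. We prove two statements by induction on $j$.

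(A) If $\ell\le t$, then $R_\ell\times\{z\}\subseteq S^j(P)$.

(B) If $\ell\le t-1$, and $z'$ arises from $z$ by replacing one entry $z_i=\frac12$ by $1/T$ or $1-1/T$, then $R'_\ell\times\{z'\}\subseteq S^j(P)$.

Let $j=0$. For $m>\iota$ we have $f_m\ge1/T$ at $z$ and at $z'$, so the constraints that involve $f_m$ hold by the choice of $\Omega$. The other constraints hold because $R_{t-2}\subseteq G$, $R_{t-1}\subseteq G\cap D$ and $R_t=\{y^*\}$.

Now let $j\ge1$ and $Z=S^{j-1}(P)$. For each integral vector $(\pi,\zeta)$, we must show that the points in question lie in $Z[(\pi,\zeta)]$.

*Proof of* (A). By property i we may assume that $y$ is protected by $(R_{\ell-1},R'_{\ell-1})$. By induction, $R_{\ell-1}\times\{z\}\subseteq Z$. This settles the case $\zeta z\in\mathbb Z$. It also settles the case that $\zeta z\in\frac12+\mathbb Z$ and (b) holds. In the remaining cases, pick $i$ with $z_i=\frac12$ and $\zeta_i$ odd.

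If (a) holds, replace $z_i$ by $0$ and by $1$. Both points lie in $Z$ by (A), and $(\pi,\zeta)$ is integral on them.

If (c) holds, move $y$ by $\pm d$ and, at the same time, move $z_i$ by $\pm\operatorname{sign}(\zeta_i)(\frac12-\frac1T)$. Both points lie in $Z$ by (B). The value of $(\pi,\zeta)$ changes by at least

$$\pi d+\tfrac12-\tfrac1T\ \ge\ \tfrac12+\operatorname{dist}(\pi y,\mathbb Z)\ =\ 1-\operatorname{dist}(\pi y+\zeta z,\mathbb Z),$$

so (1) applies.

*Proof of* (B). The polytope is symmetric under $z_i\mapsto1-z_i$, so let $z'_i=1/T$. If $\pi\ne0$, then property ii and (B) for $j-1$ provide a long direction. Let $\pi=0$, and put $o=\sum_{k\ne i}\zeta_kz_k\in\frac12\mathbb Z$.

If $o\in\mathbb Z$, replace $z'_i$ by $0$ and by $1$, and use (A) for $j-1$. If $o\notin\mathbb Z$ and $\zeta_i=0$, pick $k\ne i$ with $z_k=\frac12$ and $\zeta_k$ odd. Replace $z_k$ by $0$ and by $1$, and use (B) for $j-1$.

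Finally let $o\notin\mathbb Z$ and $\zeta_i\ne0$. For $0\le s\le\frac12$, let $z^s$ be $z$ with $i$-th entry $s$, and put

$$w(s)=\big(y^*+Ts(y-y^*),\ z^s\big).$$

Our point is $w(1/T)$. By (A) for $j$, which we have just proved, $w(0)\in S^j(P)\subseteq Z[(0,\zeta)]$. By property ii and (A) for $j-1$, we have $w(\frac12)\in Z$. So the whole segment lies in $Z$.

Take $s=\frac12$ if $\zeta_i$ is odd, and $s=\frac12-\frac1{2|\zeta_i|}$ otherwise. Then $s\ge\frac14$ and $\zeta z^s=o+\zeta_is\in\mathbb Z$. The point $w(1/T)$ lies between $w(0)$ and $w(s)$, which proves (B).

The proposition is (A) with $j=t$ and $z=\frac12\mathbf 1$. $\square$

**Theorem 11.** *Fix $t\ge2$ and $n\ge t+6$. For rational polytopes $P\subseteq\mathbb R^n$, it is NP-complete to decide whether $S^t(P)=\emptyset$, and whether the split rank of $P$ is at most $t$. Hardness holds for polytopes with a fixed number of inequalities, no integral point, and split rank at most $t+1$.*

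*Proof.* Hardness follows from Theorem 2 and Propositions 9 and 10. Surplus variables are fixed to zero.

For membership in NP, apply Proposition 1 $t$ times, clearing denominators after each round. This describes $S^t(P)$ by inequalities of polynomial size, each derived from at most $n$ inequalities of the preceding round. So each of them has a derivation of polynomial size that can be checked in polynomial time. Emptiness of $S^t(P)$, or validity of a given inequality, is certified by at most $n+1$ of them. To certify that the rank is at most $t$, compute a description of $P_I$ (Cook et al. 1992) and certify each of its inequalities. $\square$

In particular, linear optimization over $S^t(P)$ is NP-hard in these dimensions. The reduction uses large coefficients, and its dimension grows with $t$. We do not know whether the split rank is hard to compute in dimensions three to seven.

## 6 One round of split cuts

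The second split round cannot be replaced by elementary rounds. We use two known algorithms for a rational polyhedron given by inequalities in fixed dimension. Its elementary closure can be computed in polynomial time (Bockmayr & Eisenbrand 1999, Section 4). Its split closure can be separated exactly in polynomial time (Bhardwaj & Narayanan 2026a, Theorem 1.6).

We also use two facts on polyhedra given by a separation oracle and a bound on the size of the defining inequalities (Grötschel, Lovász & Schrijver 1988, Sections 6.4 and 6.7). One can optimize over them in polynomial time. In fixed dimension, one can also find an integral point, or decide that there is none, in polynomial time.

**Theorem 12.** *Fix the dimension and a finite sequence of closure operations, of which at most one is the split closure and the others are elementary closures. Given a rational polyhedron $P$, one can separate and optimize over the resulting polyhedron, and decide whether it equals $P_I$, in polynomial time.*

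*Proof.* Compute the elementary closures that precede the split closure explicitly. The split closure then has a polynomial separation algorithm, and its inequalities have polynomial size by Proposition 1. We show that these two properties pass from a polyhedron $Q$ to its elementary closure $Q'$.

The closure $Q'$ is defined by $Q$ and by cuts that combine at most $n$ integral inequalities of $Q$ with multipliers in $[0,1)$ (Bockmayr & Eisenbrand 1999, Proposition 1). Their coefficients are bounded by a number $B$ of polynomial size.

Let $\bar x\in Q$ be rational. There is an $\eta>0$ of polynomial size such that $1/\eta$ bounds the common denominator of $\bar x$, and that of some point in each minimal face of $Q$. The violated cuts $cx\le\gamma$ with coefficients bounded by $B$ are then the integral points of the polytope

$$\{(c,\gamma)\in[-B,B]^{n+1}\mid c\bar x\ge\gamma+\eta,\ \ cx\le\gamma+1-\eta\text{ for all }x\in Q\}.$$

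Its inequalities have polynomial size, and separating over it amounts to optimizing over $Q$. So we can find a violated cut, or decide that none exists, in polynomial time.

To test equality with $P_I$, compute a description of $P_I$ and optimize each of its inequalities over the final closure. $\square$
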